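# Efficiency costs a log² n factor in learning halfspaces over 2-sparse vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Daniely, Linial and Shalev-Shwartz showed, under a hardness assumption, that efficient agnostic learners of halfspaces over 3-sparse vectors need more data than inefficient ones. For 2-sparse vectors they gave an efficient learner that uses $O(n\log^3 n/\epsilon^2)$ examples, whereas the information theoretic bound is $\Theta(n/\epsilon^2)$.

We determine how far this upper bound can be improved: one logarithm can be removed, and the other two cannot. For every polynomially small $\epsilon$, efficient improper learning takes $\Theta(n\log^2 n/\epsilon^2)$ examples. The lower bound assumes that, for some $\alpha>0$, block models with $n^\alpha$ communities cannot be recovered efficiently at a small constant fraction of the Kesten–Stigum threshold. It is a case of a general law: for every class defined by a sign pattern of moderate size, the sample complexity of efficient learning is determined by the factorization norm of the pattern. We also prove the lower bound unconditionally for learners of polynomial degree $n^{\Omega(1)}$. For learners that rely on uniform convergence, we derive it from the hardness of detecting a sparse vector in a random subspace.

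## 1 Introduction

The number of examples that a learning task requires is governed by its VC dimension. If the learner must also run in polynomial time, more examples may be needed. For several natural tasks there is now good evidence of such a gap, but its size is rarely known precisely. In particular, when an efficient algorithm misses the VC bound by a few logarithms, it is tempting to blame the analysis.

Daniely, Linial and Shalev-Shwartz [DLS13] studied halfspaces over sparse vectors. Let $C_{n,k}$ be the set of vectors in $\{-1,0,1\}^n$ with at most $k$ nonzero entries. Let $\mathcal H_{n,k}$ be the class of functions $x\mapsto\mathrm{sign}(\langle w,x\rangle+b)$ on $C_{n,k}$. With unlimited time, $O(n/\epsilon^2)$ examples suffice to learn it agnostically. For $k=1$ a lookup table attains this bound efficiently. For $k\ge3$, [DLS13] showed that no efficient algorithm attains it, unless random 3CNF formulas can be refuted. For $k=2$ they came within a factor of $\log^3n$.

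> *Question 1:* How many examples does an efficient algorithm need in order to learn $\mathcal H_{n,2}$?

The class $\mathcal H_{n,2}$ contains the class $\mathcal P_n$ of *preferences*. There, an instance is a pair $(i,j)$ of players, encoded as $e_i-e_j$. A hypothesis ranks the players and predicts that the higher ranked one wins.

Our contributions are the following.

- Conditioned on the hardness of recovering block models below the Kesten–Stigum (KS) threshold, we answer Question 1 up to a constant factor, for every polynomially small $\epsilon$.
- Under the same assumption, we show that the method behind the upper bound of [DLS13], learning decomposable matrices, is optimal for a whole family of classes once a logarithm is removed from it.

For $\mathcal H_{n,2}$ and $\mathcal P_n$ the resulting picture has three parts.

1. Without a time limit, $O(n/\epsilon^2)$ examples suffice. This is the VC bound.
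2. In polynomial time, $O(n\log^2n/\epsilon^2)$ examples suffice (Theorem 4.1).
3. In polynomial time, $\Omega\big(n\log^2(\min\{n,1/\epsilon\})/\epsilon^2\big)$ examples are necessary under the KS assumption (Theorem 3.1). For constant $\epsilon$ this uses only the classical form of the assumption, with a bounded number of communities.

**Other classes.** For an $a\times a$ sign matrix $M$, consider the class on $[n]\times[n]$ given by
$$\mathcal F_n(M)=\{(i,j)\mapsto M_{f(i),g(j)}\mid f,g:[n]\to[a]\}.$$
Its statistical sample complexity is $O(n\log a/\epsilon^2)$. We show that for small $\epsilon$ its efficient sample complexity is $\Theta(\gamma_2(M)^2n/\epsilon^2)$, where $\gamma_2$ is the factorization norm (Theorems 3.2 and 4.1). The constants do not depend on $M$. Preferences correspond to triangular $M$, for which $\gamma_2(M)=\Theta(\log a)$. For a Hadamard matrix $\gamma_2(M)=\sqrt a$, and the gap is nearly linear in $a$.

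**The assumption.** Any lower bound of this kind implies $\mathrm{P}\neq\mathrm{NP}$, so some assumption is needed. We support ours in two ways. Theorem 3.5 proves its low-degree version unconditionally. Theorem 3.7 gives a reduction from a different problem, with a single hidden vector. It shows that no efficient learner for $\mathcal P_n$ can keep its output in a class of VC dimension $o(n\log^2n)$.

### 1.1 Earlier work, obstacles, and our approach

The upper bound of [DLS13] rests on the online matrix prediction algorithm of Hazan, Kale and Shalev-Shwartz [HKS12]. Our improvement combines two known tools, the max-norm generalization bound of [SS05] and the logarithmic norm of the triangular matrix [KP70]. The new results of this paper are the lower bounds.

The lower bound of [DLS13] hides an assignment in a random formula. This does not carry over to two variables per constraint, where random formulas are refuted by an eigenvalue computation. Moreover, the gap we are after is only polylogarithmic, so the argument cannot afford the logarithmic losses that are usual in average-case reductions.

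We use the fact that spectral methods see only the *largest* singular value of the signal, while a hypothesis can profit from *all* of its singular values. We place many singular values just below the spectral threshold and align them with the singular vectors of one hypothesis. For a ranking, each of logarithmically many scales then contributes the same amount of correlation. A related logarithmic gap between orderings and cuts appears in the work of Charikar, Makarychev and Makarychev [CMM07] on approximation algorithms.

The conjecture that the KS threshold limits efficient recovery is due to Decelle, Krzakala, Moore and Zdeborová [DKMZ11]. The threshold was extended to labeled edges in [HLM12]. Low-degree evidence appears in [HS17, SW25], and for planted partitions with polynomially many communities in [CMSW25]. The closest learning result we know is that of Luo and Gao [LG24], a low-degree lower bound for estimating block models in squared error. Our proof of Theorem 3.5 adapts the cumulant method of Schramm and Wein [SW22]. Theorem 3.7 uses the idea of quiet planting from Bandeira, Kunisky and Wein [BKW20].

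## 2 Background and notation

We write $\|\cdot\|$ and $\|\cdot\|_{\mathrm{tr}}$ for the operator and trace norms, $\langle\cdot,\cdot\rangle$ for the entrywise inner product, and $J$ for the all-ones matrix. The $q\times q$ triangular matrix $T_q$ has $(a,b)$ entry $1$ if $a\ge b$, and $-1$ otherwise. For a $q\times q$ matrix $M$ we put $\tau(M)=\|M\|_{\mathrm{tr}}/q$.

### 2.1 Learning algorithms

For a distribution $\mathcal D$ on labeled examples, let $\mathrm{cor}_{\mathcal D}(h)=\mathbb E[y\,h(x)]$ and $\mathrm{Err}_{\mathcal D}(h)=(1-\mathrm{cor}_{\mathcal D}(h))/2$. These definitions also apply to randomized predictors, which we regard as functions into $[-1,1]$.

As in [DLS13], an algorithm *learns $\mathcal H$ using $m(n,\epsilon)$ examples* if the following holds for every $\mathcal D$. Given more than $m(n,\epsilon)$ independent examples, with probability at least $9/10$ it returns a hypothesis whose error is at most $\epsilon$ above the least error in $\mathcal H$. The hypothesis need not belong to $\mathcal H$, so a learner for a class also learns its subclasses. The algorithm is *efficient* if it and its hypothesis run in time polynomial in $n$ and the sample size.

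### 2.2 The factorization norm

The norm $\gamma_2(W)$ is the minimum of $\max_a\|x_a\|\cdot\max_b\|y_b\|$ over factorizations $W_{ab}=\langle x_a,y_b\rangle$. It does not increase when rows or columns are deleted, repeated or permuted. A matrix is $\beta$-decomposable in the sense of [HKS12, DLS13] exactly when $\gamma_2(W)\le2\beta$. We use two standard facts.

- **Duality** [LSŠ08]. We have $\gamma_2(W)=\max_{\mu,\nu}\|\mathrm{diag}(\mu)^{1/2}\,W\,\mathrm{diag}(\nu)^{1/2}\|_{\mathrm{tr}}$, where $\mu,\nu$ range over probability vectors.
- **Grothendieck's inequality.** For all $W$ and $\Delta$, $|\langle W,\Delta\rangle|\le2\gamma_2(W)\max_{s,t}|s^T\Delta t|$, where $s,t$ range over sign vectors.

### 2.3 Recovering block models

Call a real $q\times q$ matrix $B$ *admissible* if its row and column sums vanish and $\|B\|\le q$. It then satisfies $|B_{ab}|\le q$ and $q^{-2}\sum_{a,b}B_{ab}^2\le q$.

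A *block model* is given by an admissible $B$, a bias $0<\theta\le 1/(2q)$ and a sample size $m$. Hidden types $u_1,\dots,u_n,v_1,\dots,v_n$ are drawn independently and uniformly from $[q]$. An example is a uniform pair $(i,j)\in[n]^2$ with a label $y\in\{\pm1\}$ of mean $\theta B_{u_i,v_j}$. The algorithm sees a Poisson number, of mean $m$, of independent examples. It outputs $h\in\{\pm1\}^{n\times n}$, whose *overlap* is
$$\mathrm{ov}(h)=\frac1{n^2}\sum_{i,j}h_{ij}B_{u_i,v_j}.$$
Thus $\mathrm{cor}(h)=\theta\cdot\mathrm{ov}(h)$.

This is a bipartite stochastic block model with labeled edges and average degree $m/n$. Its KS threshold is $(m/n)\,\theta^2(\|B\|/q)^2=1$. Let $0\le\alpha\le1/10$.

**Conjecture 2.1 ($\alpha$-KS assumption).** *There is $\lambda>0$ with the following property. Take any sequence of block models with $q=O(n^\alpha)$, $m\le n^{O(1)}$ and $m\theta^2\le\lambda n$. Then every polynomial time algorithm has $\Pr[\mathrm{ov}(h)\ge1]<1/2$ for all large $n$.*

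For $\alpha=0$ this is a weak form of the classical conjecture, which says that the overlap tends to zero whenever $\lambda<1$. For $\alpha>0$ it extends to general matrices the picture that [CMSW25] support for planted partitions with $q\ll\sqrt n$. Any positive $\alpha$ suffices for us.

## 3 Lower bounds for learning $\mathcal H_{n,2}$

**Theorem 3.1 (main).** *Suppose the $\alpha$-KS assumption holds for some $\alpha>0$. Then there are $c,\epsilon_0>0$ with the following property. If an efficient algorithm learns $\mathcal H_{n,2}$, or just $\mathcal P_n$, using $m(n,\epsilon)$ examples, and $n^{-O(1)}\le\epsilon_n\le\epsilon_0$, then for all large $n$,*
$$m(n,\epsilon_n)\ge c\,\frac{n\log^2(\min\{n,1/\epsilon_n\})}{\epsilon_n^2}.$$
*For constant sequences $\epsilon_n=\epsilon$, the $0$-KS assumption suffices.*

**Theorem 3.2.** *Suppose the $\alpha$-KS assumption holds with constant $\lambda$. Let $M=M_n$ be $a\times a$ sign matrices with $a=O(n^\alpha)$ and $\gamma_2(M)\ge16$, and let $n^{-O(1)}\le\epsilon_n\le1/(2a)$. Then every efficient learner for $\mathcal F_n(M)$ has, for all large $n$,*
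$$m(n,\epsilon_n)\ge\frac{\lambda}{128}\cdot\frac{\gamma_2(M)^2\,n}{\epsilon_n^2}.$$

If $M$ is not constant and $\gamma_2(M)<16$, a bound of the same order already follows from the VC dimension, which is at least $n$.

*Proof idea:* Divide the players into $q$ hidden levels of strength. The obvious way to generate labels is to give the stronger player a fixed small advantage. That signal is dominated by a few singular values. It becomes visible to a spectral algorithm at about $n/\epsilon^2$ examples, and yields no gap.

Instead, we keep the singular vectors of the triangular matrix and make all its singular values equal. The result is essentially a discrete Hilbert transform, in which a player's advantage over an opponent $d$ levels below is proportional to $q/d$. Close matches are rare but predictable, and each dyadic range of $d$ contributes equally to the correlation of the true ranking. This correlation is therefore about $\theta\log q$, while the KS threshold stays at $m=n/\theta^2$. With $\epsilon$ of order $\theta\log q$, a learner must achieve a large overlap, however it represents its hypothesis. Under the assumption, this takes order $n/\theta^2\approx n\log^2q/\epsilon^2$ examples.

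The first lemma constructs the signal for an arbitrary pattern.

**Lemma 3.3.** *For every $q\times q$ sign matrix $M$ there is an admissible $B$ with $q^{-2}\langle B,M\rangle\ge\tau(M)-2$. Moreover, $\tau(T_q)\ge(\ln q)/\pi$.*

*Proof.* Let $P=I-J/q$. Then
$$M-PMP=(I-P)M+PM(I-P).$$
Each term on the right has rank at most one and norm at most $\|M\|\le q$. Hence $\|PMP\|_{\mathrm{tr}}\ge\|M\|_{\mathrm{tr}}-2q$.

Let $PMP=U\Sigma V^T$ be a singular value decomposition that keeps only the nonzero singular values, and put $B=qUV^T$. The columns of $U$ and $V$ lie in the range of $P$, so $PBP=B$ and $B$ is admissible. Also,
$$\langle B,M\rangle=\langle B,PMP\rangle=q\|PMP\|_{\mathrm{tr}}\ge q^2(\tau(M)-2).$$

For the second claim, let $S$ be the orthogonal matrix with $Se_b=e_{b+1}$ for $b<q$ and $Se_q=-e_1$. Then $T_q=I+S+\dots+S^{q-1}$. The eigenvalues of $S$ are $\omega_r=e^{\mathrm i\pi(2r+1)/q}$ for $0\le r<q$. So $T_q$ is normal, with eigenvalues $2/(1-\omega_r)$, and
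$$\|T_q\|_{\mathrm{tr}}=\sum_{r=0}^{q-1}\frac1{\sin\frac{\pi(2r+1)}{2q}}\ge\frac{2q}{\pi}\sum_{r=0}^{q-1}\frac1{2r+1}\ge\frac q\pi\ln q.\qquad\square$$

**Lemma 3.4.** *Suppose the $\alpha$-KS assumption holds with constant $\lambda$. Let $M=M_n$ be $q\times q$ sign matrices with $q=O(n^\alpha)$ and $\tau=\tau(M)\ge8$. Let $n^{-O(1)}\le\epsilon=\epsilon_n\le1/q$. Then every efficient learner for $\mathcal F_n(M)$ has $m(n,\epsilon)>\lambda\tau^2n/(32\epsilon^2)$ for all large $n$.*

*Proof.* Take $B$ from Lemma 3.3, and set
$$\theta=\frac{4\epsilon}{\tau}\le\frac1{2q},\qquad m=\frac{\lambda n}{\theta^2}=\frac{\lambda\tau^2n}{16\epsilon^2}.$$
These block models meet the conditions of Conjecture 2.1.

The hypothesis $h^*_{ij}=M_{u_i,v_j}$ belongs to $\mathcal F_n(M)$, and $\mathbb E\,\mathrm{ov}(h^*)\ge\tau-2$. Its overlap is an average of $n^2$ terms, each of variance at most $q$. Two terms are independent unless they share a row or a column, so the overlap has variance at most $2q/n$. By Chebyshev's inequality, $\mathrm{ov}(h^*)\ge\tau-3$ with probability $1-o(1)$.

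Suppose that $m(n,\epsilon)\le m/2$ for infinitely many $n$. Run the learner on the sample of the block model, and evaluate its hypothesis $h$ on all $n^2$ pairs. The sample has more than $m/2$ examples with probability $1-o(1)$. Given its size and the types, the examples are independent and identically distributed. Thus, for these $n$, with probability at least $9/10-o(1)$ we have both $\mathrm{ov}(h^*)\ge\tau-3$ and $\mathrm{cor}(h)\ge\mathrm{cor}(h^*)-2\epsilon$. Dividing by $\theta$ gives
$$\mathrm{ov}(h)\ge\tau-3-\tau/2\ge1,$$
which contradicts the assumption. $\square$

*Proof (of Theorem 3.1).* We treat $2n$ players. The case of $2n+1$ players is the same, with one player unused. Identify $(i,j)\in[n]^2$ with the match $e_i-e_{n+j}$. Given $f,g:[n]\to[q]$, give player $i$ the weight $f(i)+1/2$ and player $n+j$ the weight $g(j)$. Ranking by weight realizes $(T_q)_{f(i),g(j)}$ on these matches. So a learner for $\mathcal P_{2n}$ or $\mathcal H_{2n,2}$ also learns $\mathcal F_n(T_q)$.

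Let $q=\lfloor\min\{n^\alpha,1/\epsilon\}\rfloor$. If $\epsilon_0$ is small enough and $n$ is large, then $\tau(T_q)\ge(\ln q)/\pi\ge8$ and $\ln q\ge\frac\alpha2\ln\min\{2n+1,1/\epsilon\}$. Lemma 3.4 gives the bound. For constant $\epsilon$, take the constant $q=\lfloor1/\epsilon\rfloor$ instead. $\square$

*Proof (of Theorem 3.2).* Let $\mu,\nu$ attain the maximum in the dual formula for $\gamma_2(M)$. Choose integers $k_r\ge a\mu_r$ and $l_r\ge a\nu_r$ with $\sum_rk_r=\sum_rl_r=2a$. Let $M'$ be the $2a\times2a$ matrix with $k_r$ copies of row $r$ of $M$ and $l_r$ copies of column $r$.

The nonzero singular values of $M'$ are those of $\mathrm{diag}(k)^{1/2}M\,\mathrm{diag}(l)^{1/2}$. Multiplying by a contraction does not increase the trace norm, so $\|M'\|_{\mathrm{tr}}\ge a\gamma_2(M)$. Hence $\tau(M')\ge\gamma_2(M)/2\ge8$. Since $\mathcal F_n(M')\subset\mathcal F_n(M)$, Lemma 3.4 completes the proof. $\square$

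### 3.1 Lower bounds that do not use the KS assumption

Describe a sample by the counts $N_{i,j,y}$ of its labeled examples. Polynomials of low degree in these counts include subgraph counts and the iterations of spectral methods. The next theorem is proved in Appendix A.

**Theorem 3.5.** *Consider block models with $q=O(n^{1/10})$ and $m\theta^2\le n/2$. For all large $n$, every pair $(i,j)$ and every polynomial $f$ of degree at most $n^{1/200}$ in the counts,*
$$\big|\mathbb E[f\cdot B_{u_i,v_j}]\big|\le n^{-1/10}\sqrt{\mathbb E f^2}.$$

Apply this to the models in the proof of Lemma 3.4, with $\lambda=1/2$. Suppose each prediction of a learner is such a polynomial, with second moment at most $1$. Its expected correlation is then at most $\theta n^{-1/10}=o(\epsilon)$. The expected correlation of $h^*$ is at least $\theta(\tau-2)\ge3\epsilon$. So, unconditionally, these learners have expected excess error above $\epsilon$ at the sample sizes of Theorems 3.1 and 3.2.

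For the second result, consider the following test. We are given $K$ independent vectors in $\mathbb R^d$. In the *null* case they are standard Gaussian. In the *planted* case there is a hidden, uniformly random unit vector $z$. Each vector is standard Gaussian on $z^\perp$, and has an independent component $(S+\xi)/\sqrt2$ along $z$. Here $\xi$ is standard Gaussian, and $S$ is independent of it and equals $\pm\rho^{-1/2}$ with probability $\rho/2$ each, and $0$ otherwise.

**Conjecture 3.6 (planted sparse vector).** *Fix $\delta>0$, and let $d\le K$ and $\rho d\ge K^{1/2+\delta}$. No polynomial time test errs with probability below $1/10$ in both cases for infinitely many $K$.*

Mao and Wein [MW21] identified the threshold $\rho d\approx\sqrt K$ and proved the low-degree lower bound, even without the noise $\xi$. We include $\xi$ because lattice methods solve the noiseless problem [ZSWB22].

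For $\mathcal O\subset[-1,1]^{n\times n}$ let $w(\mathcal O)=\mathbb E\sup_{h\in\mathcal O}\langle h,Y\rangle$, where $Y$ has independent standard Gaussian entries. This Gaussian width is the quantity behind uniform convergence bounds. By Dudley's entropy bound, a class of sign matrices of VC dimension $\Delta\ge1$ has width $O(n\sqrt\Delta)$.

**Theorem 3.7.** *Assume Conjecture 3.6. Suppose an efficient algorithm learns $\mathcal P_{2n}$ using $\mathrm{poly}(n,1/\epsilon)$ examples, and its predictions on the matches $e_i-e_{n+j}$ always form a matrix in $\mathcal O_n$. Then $w(\mathcal O_n)=\Omega(n^{3/2}\log n)$. In particular, if $\mathcal O_n$ consists of sign matrices, its VC dimension is $\Omega(n\log^2n)$.*

Rankings themselves have width $O(n^{3/2})$. The relaxation in the next section has width $O(n^{3/2}\log n)$, so the width bound is tight. The proof is in Appendix B.

## 4 Upper bounds for learning $\mathcal H_{n,2}$ and $\mathcal F_n(M)$

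**Theorem 4.1.**

- *Given $\beta\ge1$, the class of $n\times n$ sign matrices with $\gamma_2\le\beta$ can be learnt efficiently using $O(\beta^2n/\epsilon^2)$ examples. This covers $\mathcal F_n(M)$ with $\beta=\gamma_2(M)$.*
- *The class $\mathcal H_{n,2}$ can be learnt efficiently using $O(n\log^2n/\epsilon^2)$ examples.*

*Proof.* Split the sample into two halves of size $m$. On the first half, maximize the empirical correlation to within $1/m$ over
$$\mathcal K=\{X\in[-1,1]^{n\times n}:\gamma_2(X)\le\beta\}.$$
This is a semidefinite program. By Hoeffding's inequality and a union bound, with probability $19/20$ the empirical and true correlations of all rank one sign matrices differ by $O(\sqrt{n/m})$. By Grothendieck's inequality they then differ by $O(\beta\sqrt{n/m})$ throughout $\mathcal K$. So the solution $X$ is within $O(\beta\sqrt{n/m})$ of the best true correlation in the class.

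For $t$ uniform in $[-1,1]$, the matrix $\mathrm{sign}(X-tJ)$ has expectation $X$. Hence one of these sign matrices has correlation at least that of $X$. There are at most $n^2+1$ of them. Choosing the best on the second half loses a further $O(\sqrt{\log n/m})$, with probability $19/20$. This proves the first item.

For the second item, write each $x\in C_{n,2}$, by a fixed rule, as $x'+x''$ with $x',x''\in\{0,\pm e_1,\dots,\pm e_n\}$. A halfspace compares $\langle w,x'\rangle+b$ with $-\langle w,x''\rangle$. Replace these $q=4n+2$ numbers by their ranks, breaking ties according to the value of $\mathrm{sign}(0)$. The halfspace becomes a member of $\mathcal F_{2n+1}(T_q)$.

It remains to bound $\gamma_2(T_q)$. The event $a<b$ is the disjoint union, over bit positions $\ell$, of the events that $a$ and $b$ agree before position $\ell$ and have bits $0$ and $1$ there. The indicator matrix of each such event is an inner product of vectors that are standard basis vectors or zero. Thus $\gamma_2(T_q)\le1+2\lceil\log_2q\rceil$, and the first item applies. $\square$

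## 5 Discussion

Under the KS assumption, the tradeoff between data and time for sparse halfspaces begins at two active features. For polynomially small $\epsilon$, its size there is $\Theta(\log^2n)$. More generally, for the classes $\mathcal F_n(M)$, the quantity $\gamma_2(M)^2n$ plays the role for efficient learners that the VC dimension plays for unrestricted ones.

**Open questions.** For constant $\epsilon$ our bounds leave the range between $n\log^2(1/\epsilon)/\epsilon^2$ and $n\log^2n/\epsilon^2$. Which end is correct? Can Theorem 3.1 be derived from a problem with a single hidden vector, such as Conjecture 3.6 or planted clique? The reduction in Appendix B does not achieve this, because an unrestricted learner could memorize part of the distribution that it constructs.

## A Proof of Theorem 3.5

For a pair $e=(i,j)$ write $B_e=B_{u_i,v_j}$. Let $e_0$ be the pair in the statement, and let $D=\lfloor n^{1/200}\rfloor$. We construct a random variable $g$ with $\mathbb E[fB_{e_0}]=\mathbb E[fg]$ for every $f$ of degree at most $D$, and then bound $\mathbb Eg^2$.

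**Construction of $g$.** Let $\nu=m/(4n^2)$. For a labeled example $z=(e,y)$ put $X_z=2\nu\theta yB_e$, so that $|X_z|\le\nu$. Given the types, the counts $N_z$ are independent Poisson variables with means $2\nu+X_z$. We may therefore write $N_z=Z_z+W_z$, where the $Z_z$ are independent Poisson variables of mean $\nu$, jointly independent of $W$ and of the types.

Let $F(s)=\prod_z(1+s_z)^{N_z}$. The coefficients of this power series up to degree $D$ span the polynomials of degree at most $D$ in the counts. The Poisson generating function gives
$$\frac{\mathbb E[B_{e_0}F(s)]}{\mathbb E F(s)}=\frac{\mathbb E[B_{e_0}e^{\langle s,X\rangle}]}{\mathbb E\,e^{\langle s,X\rangle}}=\sum_{\mathbf k}\kappa_{\mathbf k}\frac{s^{\mathbf k}}{\mathbf k!}.\tag{1}$$
Here $\mathbf k$ ranges over multi-indices, and $\kappa_{\mathbf k}$ is the joint cumulant of $B_{e_0}$ and $k_z$ copies of each $X_z$.

Define the Charlier polynomials by $\sum_kc_k(Z)t^k/k!=(1+t)^Ze^{-\nu t}$. For $Z$ Poisson of mean $\nu$ we have $\mathbb E[(1+t)^Ze^{-\nu t}(1+s)^Z]=e^{\nu s+\nu st}$. Comparing coefficients,
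$$\mathbb E[c_k(Z)(1+s)^Z]=(\nu s)^k\,\mathbb E(1+s)^Z,\qquad\mathbb E[c_k(Z)c_l(Z)]=\mathbf 1[k=l]\,k!\,\nu^k.$$
Set
$$g=\sum_{|\mathbf k|\le D}\frac{\kappa_{\mathbf k}}{\mathbf k!\,\nu^{|\mathbf k|}}\prod_zc_{k_z}(Z_z).$$
By the first identity and (1), the series $\mathbb E[gF(s)]$ and $\mathbb E[B_{e_0}F(s)]$ agree up to degree $D$. So $g$ has the required property.

By the second identity, $\mathbb Eg^2=\sum_{|\mathbf k|\le D}\kappa_{\mathbf k}^2/(\mathbf k!\,\nu^{|\mathbf k|})$. Pass from multi-indices to sequences, use multilinearity of cumulants, and sum over the labels. This gives
$$\mathbb Eg^2=\sum_{\ell=1}^D\frac{(8\nu\theta^2)^\ell}{\ell!}\sum_{e_1,\dots,e_\ell}\kappa(B_{e_0},B_{e_1},\dots,B_{e_\ell})^2.\tag{2}$$
The term $\ell=0$ vanishes because $\mathbb EB_{e_0}=0$. Note that $8\nu\theta^2=2m\theta^2/n^2\le1/n$.

**Bounding one cumulant.** Let $G$ be the bipartite multigraph with the $L=\ell+1$ edges $e_0,\dots,e_\ell$. Its cumulant is
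$$\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{A\in\pi}\mathbb E\prod_{e\in A}B_e,\tag{3}$$
where $\pi$ ranges over partitions of the edges. By independence, the cumulant vanishes if $G$ is disconnected. Since $B$ has zero row and column sums, the factor of a part $A$ vanishes if some vertex has degree one in $A$. So we may assume that $G$ is connected and has minimum degree at least two.

Let $c=L-|V(G)|+1\ge1$. Call a vertex *special* if it is an endpoint of $e_0$ or has degree at least three. Since $\sum_v(\deg v-2)=2c-2$, the number $\sigma$ of special vertices is at most $2c$. They cut $G$ into $r=\sigma+c-1\le3c$ paths, some of which may be closed.

In a nonzero term of (3), each part is a union of whole paths. Average the product along one path over the types of its interior vertices. The result is $q$ times an entry of a product of the contractions $B/q$ and $B^T/q$, so its absolute value is at most $q$. Each product over $A\in\pi$ in (3) is therefore at most $q^r$ in absolute value. The sum of $(|\pi|-1)!$ over partitions of $r$ objects is at most the number of ordered partitions, which is at most $r^r$. Since $r\le L$, the cumulant has absolute value at most $(Lq)^{3c}$.

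**Counting multigraphs.** Fix $L$ and $c$. A multigraph as above is determined by the following choices:

- the number $\sigma$, in at most $L$ ways;
- the sides of the special vertices, in at most $2^{2c}\le L^{2c}$ ways;
- the endpoints and length of each path, in at most $L^{9c}$ ways in total;
- the indices of the $|V(G)|-2=\ell-c$ vertices outside $e_0$, in at most $n^{\ell-c}$ ways.

There are thus at most $L^{12c}n^{\ell-c}$ such multigraphs, and each arises from at most $\ell!$ sequences in (2). Hence
$$\mathbb Eg^2\le D\sum_{c\ge1}\left(\frac{(D+1)^{18}q^6}{n}\right)^c\le n^{-1/5}$$
for large $n$. The Cauchy–Schwarz inequality completes the proof. $\square$

## B Proof of Theorem 3.7

We give each player $q$ input vectors, one for each level of strength. In the planted case, a constant fraction of the players hold a vector with a large positive component along $z$. Its position will be the player's level.

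**The test.** Let $q=\lfloor n^{1/10}\rfloor$, $d=\lfloor n/q\rfloor$, $K=2nq$ and $\rho=1/q$. Then $\rho d=\Theta(n^{0.8})$ and $\sqrt K=\Theta(n^{0.55})$, so Conjecture 3.6 applies. Let $\tau=\tau(T_q)=\Omega(\log n)$. Let $B$ be the matrix of Lemma 3.3 for $T_q$, and put $R=B/q$. All computations are carried out to polynomially many bits.

1. Arrange the input in two $n\times qd$ matrices $G,G'$, each row being the concatenation of $q$ vectors. Let $A=G'(R^T\otimes I_d)/(3\sqrt n)$. If $\|A\|>1$, answer "planted".
2. Draw an $n\times n$ standard Gaussian matrix $\Gamma$, and let $Y=GA^T+\Gamma(I-AA^T)^{1/2}$.
3. Let $\mathcal D$ choose $(i,j)$ with probability proportional to $|Y_{ij}|$ and label it $\mathrm{sign}(Y_{ij})$. Run the learner $n$ times on $\mathcal D$, with enough examples for $\epsilon=n^{-2}$. Answer "planted" if some output $h$ has $\langle h,Y\rangle\ge\tau n^{3/2}/60$, and "null" otherwise.

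Suppose that $w(\mathcal O_n)\le\tau n^{3/2}/120$ for infinitely many $n$. We show that the test errs with probability $o(1)$ for these $n$, contrary to the conjecture.

**The null case.** With probability $1-o(1)$ we have $\|G'\|\le3\sqrt n$, and so $\|A\|\le1$. Given such a $G'$, the rows of $Y$ are independent centered Gaussians with covariance $AA^T+(I-AA^T)=I$. The function $\sup_{h\in\mathcal O_n}\langle h,Y\rangle$ is $n$-Lipschitz in $Y$. By Gaussian concentration, it is below $\tau n^{3/2}/60$ with probability $1-o(1)$.

**The planted case.** The $n\times q$ matrices $V=G(I_q\otimes z)$ and $V'=G'(I_q\otimes z)$ have independent entries of the form $(S+\xi)/\sqrt2$, with mean $0$ and variance $1$. If the test reaches step 2, then
$$Y=\frac{VRV'^T}{3\sqrt n}+E.$$
Given $z$, $G'$ and all the variables $S$ and $\xi$, the rows of $E$ are independent centered Gaussians with covariance at most $I$.

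Choose $u_i$ uniformly among the positions $a$ with $S_{ia}>0$, or uniformly in $[q]$ if there are none. Define $v_j$ from $V'$ in the same way. The matrix $h^*_{ij}=(T_q)_{u_i,v_j}$ is realized by a ranking.

Write $V_i$ for the $i$th row of $V$, viewed as a column vector. By symmetry, $u_i$ is uniform. Since $\mathbb EV_i=0$, symmetry also gives $\mathbb E[V_i\mid u_i=a]=c_1Pe_a$ for some number $c_1$, where $P=I-J/q$. Some $S_{ia}$ is positive with probability at least $1-e^{-1/2}$, and the chosen one is negative with probability at most $1/(2q)$. For large $q$ we therefore have
$$c_1(1-1/q)=\mathbb EV_{i,u_i}\ge\sqrt{q/2}\,\Big(1-e^{-1/2}-\frac1{2q}\Big)\ge\frac{\sqrt q}4.$$
Since $PRP=R$, it follows that
$$\mathbb E\big[h^*_{ij}\,V_i^TRV'_j\big]=c_1^2\,q^{-3}\langle T_q,B\rangle\ge\frac{\tau-2}{16}.$$
Each term $h^*_{ij}V_i^TRV'_j$ has second moment $\sum_{a,b}R_{ab}^2\le q$. As in Lemma 3.4, their average has variance at most $2q/n$. The noise $\langle h^*,E\rangle$ is conditionally centered, with variance at most $n^2$. Since $\tau\to\infty$, with probability $1-o(1)$ either the test has already answered "planted", or
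$$\langle h^*,Y\rangle\ge\frac{\tau n^{3/2}}{50}\qquad\text{and}\qquad\sum_{i,j}|Y_{ij}|\le n^3.$$
The second inequality follows from Markov's inequality.

Finally, $\mathrm{cor}_{\mathcal D}(h)=\langle h,Y\rangle/\sum_{i,j}|Y_{ij}|$. A successful run of the learner thus returns $h$ with $\langle h,Y\rangle\ge\langle h^*,Y\rangle-2n\ge\tau n^{3/2}/60$. At least one of the $n$ runs succeeds with probability $1-o(1)$, and the test answers "planted". $\square$
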